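# Input Selectivity without Positional Encoding: Impact on the Memory Horizon of One Mamba Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mamba layer can memorize the $n$-th token of a sequence (the Keep $n$-th task) when it is given positional encoding. Without it, the selective layer (S6) has been observed to fail just as its time-invariant predecessor (S4D) does. We ask whether selectivity contributes anything in this setting, and answer for uniformly random tokens from a fixed vocabulary $V$. (i) With a linear readout, accuracy is at most $1/|V|+O(\sqrt{\log n/n})$, at any size and precision. (ii) With an arbitrary readout, consider layers with $d$ channels, state size $N$, $p$ bits of precision, and step sizes spanning $r$ dimensions. The longest solvable sequence length is $\min\{dNp,\ dp^2,\ p^{r+1}\}$, up to polylogarithmic factors. Hence length $T$ takes precision $T^{1/2}$ in real S4D but only $T^{1/(|V|+1)}$ in S6. (iii) A convolution of size $w\le n$ lowers the exponent to exactly $1/(|V|^w-|V|^{w-1}+2)$. The gain arises because independent step sizes give each position a multi-dimensional address.

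## 1. Introduction

State Space Models (SSMs) summarize a sequence in a state that evolves by a linear recurrence. Mamba (Gu & Dao, 2023) lets the step size $\Delta$ of this recurrence depend on the input. Huang et al. (2025) illustrate the benefit with Keep $n$-th, in which the model must output $x_n$ at all later times. Given Positional Encoding (PE), their S6 layer isolates position $n$ and then stops its clock. When PE is removed, their experiments show no benefit: on random sequences with $n=5$, $T=50$ and $|V|=128$, S6 reaches accuracy 0.08 and S4D reaches 0.09.

This raises two questions: (i) what does Keep $n$-th cost a single layer without PE? (ii) does selectivity lower that cost?

For question (i), an automaton with $n+|V|$ states solves the task, so memory bounds for general recurrent models say nothing. Decay of sensitivity is not the obstacle either, since a layer with zero decay rate stays fully sensitive to every input. The obstacle is that the layer writes all positions in the same way. We show that a decoder for one position can therefore be reused to decode the others, so the layer must store a constant fraction of its input.

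Question (ii) then becomes a question about how many random tokens a layer can store. Real exponentials are nearly linearly dependent, and as a result real S4D stores only about $p^2$ tokens at precision $p$, however wide it is. We prove that S6 stores about $p^{|V|+1}$.

**Table 1.** Cost of Keep $n$-th on random inputs of length $T$, for fixed $V$ and $w$, without PE and with an arbitrary readout. Each entry is necessary and sufficient up to polylogarithmic factors.

| Layer | Total state bits | Precision at unlimited width |
|---|---|---|
| Real S4D | $T$ | $T^{1/2}$ |
| S6, step-size rank $r$ | $T$ | $T^{1/(r+1)}$ |
| S6 | $T$ | $T^{1/(\lvert V\rvert+1)}$ |
| S6 after a size-$w$ convolution, $w\le n$ | $T$ | $T^{1/(\lvert V\rvert^w-\lvert V\rvert^{w-1}+2)}$ |

Our contributions are the following:

- We bound the accuracy of linear readouts, independently of size and precision (Sec. 4.1).
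- We bound the sequence length that any readout can handle (Sec. 4.2).
- We construct S6 layers that match this bound in all three of its regimes. For a vocabulary of size $\log T$, they need only polylogarithmic precision, exponentially less than real S4D (Sec. 4.3).
- We determine the precision exponent when the layer is preceded by a convolution (Sec. 5).

## 2. Related Work

**Memory of SSMs.** Keep $n$-th extends a first-token task of Chiang & Cholak (2022). Huang et al. (2025) solve it with PE and note that an additional layer can supply the position. Jelassi et al. (2024) show that copying needs linear memory in every recurrent model. Kozachinskiy et al. (2026) show that one small SSM layer cannot retrieve a bit whose index is given in the input. Their argument needs the index to vary, whereas ours is fixed. Zattra et al. (2026) prove that a *scalar* input-gated recurrence cannot always retrieve the token following a trigger, and leave higher dimensions open (see Remark 1). Our Lemma 1 is in the spirit of the memory capacity of linear reservoirs (Jaeger, 2001) and of entropy increments of random walks (Kaimanovich & Vershik, 1983).

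**Real and Complex Decays.** Orvieto et al. (2024) reconstruct the input of a time-invariant layer from its state, and explain why this is well conditioned for eigenvalues spread around the unit circle. Ran-Milo et al. (2024) prove that real time-invariant SSMs need exponentially large dimension or weights to implement a delay. They observe experimentally that selectivity sometimes closes this gap, and suggest extending their theory to cover it. Cirone et al. (2024) characterize what selective layers can approximate with unbounded resources. We know of no earlier result on how selectivity changes the precision needed to store random tokens.

**Reconstructing Words from Moments.** Borwein et al. (1999) determine how small a polynomial with coefficients in $\{-1,0,1\}$ can be on $[0,1]$, which yields a square-root barrier for worst-case inputs. The passage from integer moments to counts modulo primes is due to Scott (1997), and related counts appear in Robson (1989) and Chase (2021). Our decoder combines it with a hashing estimator in the style of CountSketch (Charikar et al., 2002). The new ingredient is to hash the multi-dimensional path of token counts, which on random inputs passes the square-root barrier.

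## 3. Preliminaries: SSM Layers at Finite Precision

Let $V=\{0,\dots,|V|-1\}$ with $|V|\ge2$. Tokens are independent and uniform. Logarithms are binary unless written $\ln$, and $\ell:=\log T$.

The *window* at time $t$ is $\omega_t=(x_{t-w+1},\dots,x_t)$, padded on the left when $t<w$. A layer with $d$ channels and state size $N$ starts from $h_0=0$ and computes

$$h_t[i,j]=e^{-\lambda_{ij}\Delta_i(\omega_t)}\,h_{t-1}[i,j]+b_{ij}(\omega_t),\qquad i\le d,\ j\le N, \tag{1}$$

where $\lambda_{ij}\ge0$, $\Delta_i>0$ and $|b_{ij}|\le1$. The last condition only fixes the scale. Unrolling gives

$$h_t[i,j]=\sum_{s\le t}b_{ij}(\omega_s)\exp\Big(-\lambda_{ij}\sum_{s<s'\le t}\Delta_i(\omega_{s'})\Big). \tag{2}$$

Our lower bounds allow arbitrary functions $\Delta_i$ and $b_{ij}$. Our constructions use Mamba's parameterization,

$$\Delta=\operatorname{SoftPlus}(\operatorname{Linear}(\hat x_t)),\qquad B=\operatorname{Linear}(\hat x_t),\qquad b_{ij}=\Delta_i\,\hat x_{t,i}\,B_j. \tag{3}$$

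For the bare S6 layer, $w=1$ and $\hat x_t\in\mathbb R^d$ is the token embedding. In Sec. 5, $\hat x_t$ is the output of a depthwise convolution followed by ReLU.

**Step-size rank.** For $w=1$, the *step-size rank* is the dimension of $\operatorname{span}\{\Delta_1,\dots,\Delta_d\}\subseteq\mathbb R^V$, measured after the SoftPlus. It is $1$ for real S4D, where $\Delta\equiv1$, and can be as large as $|V|$ for S6.

**Precision and accuracy.** A *readout* is any function of $t$, $\omega_t$ and an approximate state $\tilde h$. It is *correct at precision $p$* on an input if it returns the target for every $\tilde h$ with $\|\tilde h-h_t\|_\infty\le2^{-p}$. This covers rounding errors of size $2^{-p}/T$ in every update. For Keep $n$-th, let $\alpha_t$ be the probability of being correct at time $t$. The *accuracy* $\alpha$ is the mean of $\alpha_n,\dots,\alpha_T$.

## 4. SSM Mixer Layer Analysis

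This section treats the S6 layer alone, with $w=1$. Only Lemma 1 is stated for general $w$.

### 4.1. Linear Readouts: A Limit Independent of Size

A readout is *linear* if it returns the largest entry of $W(x_t)h_t+\beta_t(x_t)\in\mathbb R^V$, with ties broken toward the smaller token. Here $W(x_t)$ is any linear map depending on the current token. This form includes the output matrix $C_t$, the gate, a skip connection and a linear classifier.

**Theorem 1.** *Consider any layer (1) with $w=1$ and a linear readout, in exact arithmetic, and let $t>n$. If $n\ge2$, then $(\alpha_t+\alpha_{t+1})/2\le7/8$. If $n\ge3$, then*

$$\frac1n\sum_{j=0}^{n-1}\alpha_{t+j}\le\frac1{|V|}+4\sqrt{\frac{\ln n}{n}}.$$

*Proof sketch.* Prepending $j=0,\dots,n-1$ tokens to a block of length $n$ makes each of its entries the target in turn. The prepended tokens shift the logits by a vector that does not depend on the order of the block. Any set of entries can then be predicted correctly in only one of its rearrangements, which leaves few correct predictions. See App. A. ∎

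So an S6 layer followed by a linear classifier cannot solve the task at any size. We now remove all restrictions on the readout and study what the state contains.

### 4.2. Memory Cost: Keeping One Token Requires Keeping Many

Let $h^\circ$ be the part of the sum (2) at time $T$ that has $s\ge w$. For $w=1$ it equals $h_T$. An *$M$-bit sketch* is a function of the input with at most $2^M$ values, from which $h^\circ$ can be computed within $2^{-p}$ in every coordinate. We write $\operatorname{kl}$ for binary relative entropy.

**Lemma 1.** *Let $n\ge w$. If a layer has an $M$-bit sketch and accuracy $\alpha\ge1/|V|$, then*

$$(T-n+1)\operatorname{kl}(\alpha\,\|\,1/|V|)\le M+|V|^w\log(T+1)+w\log|V|.$$

*This holds even if the readout is told how often each unpadded window occurs in its input.*

At $\alpha=1$ the left side is the full entropy of $x_n,\dots,x_T$. Three different sketches give the following bound.

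**Theorem 2.** *Suppose a layer with $w=1$ and step-size rank at most $r\le|V|$ has accuracy $\alpha\ge1/|V|$ at precision $p\ge\ell\ge1$. Then*

$$(T-n+1)\operatorname{kl}(\alpha\,\|\,1/|V|)\le C\,\ell^{\,r}\min\{dNp,\ dp^2,\ p^{r+1}\},$$

*where $C$ depends only on $|V|$. For real S4D, $C=O(|V|)$.*

*Proof sketch.* The first term counts stored bits. For the other two, (2) is a Laplace transform of a set of points, in one variable for a single channel and in $r$ variables for the whole layer. A Laplace transform in $k$ variables is determined to $p$ bits by about $p^k$ moments of about $p$ bits each. See App. B. ∎

**Remark 1.** In the task of Zattra et al. (2026), the input is $u\,\#\,x\,\#$, of fixed total length, and the target is the first token of $x$. Draw the trigger position and the other tokens uniformly, and fix the best $u$ for each length of $x$. The final state is the state of $x$ alone, multiplied by decays in $[0,1]$, plus an offset determined by the token counts of $x$. Theorem 2 therefore applies with $n=1$. Thus an S6 layer of any dimension needs nearly linear memory for this task.

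### 4.3. Selectivity as an Address: A Matching Construction

The next theorem is our main result. It shows that each term of Theorem 2 is attained.

**Theorem 3.** *There is an absolute constant $T_0$ such that the following holds. Let $T\ge T_0$, $|V|\le\min\{d,T\}$ and $1\le r\le\min\{|V|,\ell\}$. Suppose*

$$\min\{dNp,\ dp^2\}\ge|V|\,T\,\ell^{21}\qquad\text{and}\qquad p\ge T^{1/(r+1)}\ell^{11}.$$

*Then there is an S6 layer (3) of step-size rank at most $r$ with a polynomial-time readout that, for each $t\le T$, recovers all of $x_1,\dots,x_t$ at precision $p$ with probability at least $1-1/T$. For $r=1$, the layer can be taken to be real S4D.*

*Proof sketch.* Split $V$ into $r$ classes, and call the vector of class counts before a position its *address*. A channel with integer step sizes computes values of a polynomial whose exponents record a linear projection of the addresses. From values near $1$ we extract its first Taylor coefficients exactly. These determine the histogram of its exponents modulo every prime up to $2Q$, where $Q$ is slightly smaller than $p$.

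With $R$ random step-size vectors we obtain about $RQ$ hash tables of about $Q$ buckets each. These can separate $T$ addresses once $RQ^2\gtrsim T$, provided few addresses agree modulo a prime. A random input spreads its addresses over about $Q^r$ residue classes, and averaging over the primes tolerates about $Q$ addresses per class. This gives the condition $Q^{r+1}\gtrsim T$. See App. C. ∎

The theorem allows $N=1$. In that case the SSM output $h_tC_t$ with $C_t=1$ exposes the entire state to the readout.

**Corollary 1.** *Let $n\le T/2$, and allow unlimited width.*

*(a) Fix $V$, $r\le|V|$ and a target accuracy in $(1/|V|,1)$. The least precision at step-size rank at most $r$ lies between $\Omega(T^{1/(r+1)}/\ell)$ and $O(T^{1/(r+1)}\ell^{11})$.*

*(b) Let $|V|=\lceil\ell\rceil$. Then S6 reaches accuracy $1-1/T$ with $p=O(\ell^{11})$, whereas real S4D needs $p=\Omega(\sqrt T/\ell)$ to reach accuracy $1/2$.*

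*Proof.* Apply Theorem 2 at precision $\max\{p,\ell\}$ for the lower bounds. Apply Theorem 3 for the upper bounds, with $r=\lfloor\ell\rfloor$ in (b). ∎

**Remark 2.** The randomness of the input is essential. Borwein et al. (1999) show that, for large $J$, some nonzero polynomial $f$ of degree at most $J$ with coefficients in $\{-1,0,1\}$ has $\max_{[0,1]}|f|\le e^{-c\sqrt J}$. Write its coefficients, leading one first, as the difference of two bit strings. Encode the bits by the blocks $10$ and $01$, prepend $0^{n-1}$, and append a $0$. The two inputs differ at position $n$. Both blocks have the same total decay $a$ in any given coordinate, so the two states differ there by at most $4|f(a)|$. Correctness on *all* inputs thus needs $p=\Omega(\sqrt{T-n})$, whatever the rank.

## 5. Convolution and Mixer Analysis

After a convolution, the step sizes can depend on the whole window, and the address of a position becomes its vector of window counts. These counts obey linear constraints, because consecutive windows overlap. The number of free dimensions is

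$$r_w=|V|^w-|V|^{w-1}+1.$$

We assume $n\ge w$, since padding can mark the earlier positions directly.

**Theorem 4.** *Fix $V$, $w\ge2$ and $\epsilon>0$. Let $T$ be large and $w\le n\le T/2$.*

*(a) Every layer (1) with accuracy at least $1/|V|+\epsilon$ has $p=\Omega(T^{1/(r_w+1)}/\ell)$.*

*(b) There is a layer (3) with a size-$w$ convolution, $N=1$, $p=\lceil T^{1/(r_w+1)}\ell^{11}\rceil$ and $dp=O(T\ell^{19})$, from whose state at each time $t\le T$ the whole input can be recovered with probability at least $1-1/T$.*

*Proof sketch.* The windows trace a walk in the de Bruijn graph, whose space of circulations has dimension $r_w$. For (a), every walk is a short path plus multiples of at most $r_w$ cycles, so the state is a bounded sum of Laplace transforms in $r_w$ variables. For (b), a random walk spreads in all these dimensions, and the decoder of Theorem 3 applies. See Apps. B.3 and C.4. ∎

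For binary inputs, the precision exponent is therefore $1/2$ for real S4D and $1/3$ for S6. It drops to $1/4$ with a size-2 convolution and to $1/10$ with a size-4 convolution.

## 6. Conclusion and Future Work

Without PE, one Mamba layer can keep a single token only by storing a linear amount of information about its input. Selectivity does not change this total. It does change the precision at which the information can be stored, by an exponent that we determine exactly. This lends some support to the suggestion of Gu & Dao (2023) that real decays suffice for discrete data.

Our constructions are asymptotic. Their logarithmic factors are not optimized, their readouts are nonlinear, and we do not claim that training finds them. It would be interesting to determine the exponent for structured sources such as text, and for step sizes computed through a low-rank projection before the SoftPlus.

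## Impact Statement

This is a theoretical study of an existing architecture. We foresee no specific societal consequences.

## A. Accuracy of Linear Readouts

**Proof of Theorem 1.** For a word $x$, let $h(x)$ be its final state and $A(x)$ the coordinatewise product of its decays. Then $h(xx')=A(x')\odot h(x)+h(x')$, and $A(x')$ depends only on the multiset of tokens of $x'$.

**Step 1: Coupling.** Draw independent uniform words $u,\sigma,z$ of lengths $n-1$, $n$ and $t-n\ge1$. Let $u_j$ consist of the last $j$ tokens of $u$, for $0\le j<n$. The word $u_j\sigma z$ is uniform of length $t+j$, and its $n$-th token is $\sigma_{n-j}$. Its logit vector is $G_j+g$, where

$$G_j=W(z_{\rm last})\big[A(\sigma z)\odot h(u_j)\big]+\beta_{t+j}(z_{\rm last}),\qquad g=W(z_{\rm last})\,h(\sigma z).$$

The vectors $G_j$ depend only on $u$, $z$ and the multiset of $\sigma$. Subtracting a sufficiently small positive multiple of $v$ from each entry $g(v)$ implements the tie-breaking rule, so we may assume that all maxima are strict. Let $I$ be the set of $j$ for which the prediction is correct. Then $\mathbb E|I|=\sum_j\alpha_{t+j}$.

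**Step 2: One arrangement per multiset.** Fix a set $J$ of $k$ indices. If $J\subseteq I$, then $(\sigma_{n-j})_{j\in J}$ is the unique maximizer of $\sum_{j\in J}\big(G_j(a_j)+g(a_j)\big)$ over $a\in V^J$. Rearranging $a$ does not change $\sum_jg(a_j)$. So this tuple is the unique maximizer of $\sum_jG_j(a_j)$ among its own rearrangements.

Condition on $u$, $z$, the multiset of this tuple, and the other entries of $\sigma$. This fixes every $G_j$ and leaves the arrangement uniform. The conditional probability of $J\subseteq I$ is thus at most one over the number of arrangements. Summing over multisets,

$$\Pr(J\subseteq I)\le\binom{k+|V|-1}{k}|V|^{-k}\le\prod_{i=1}^k\Big(\frac1{|V|}+\frac1i\Big)\le\Big(\frac1{|V|}+\frac{1+\ln k}{k}\Big)^k,$$

where the last step is the AM–GM inequality. For $J=\{0,1\}$, the first bound is $(|V|+1)/(2|V|)\le3/4$. Hence $\alpha_t+\alpha_{t+1}\le7/4$.

**Step 3: Counting subsets.** We follow the first-moment argument for increasing subsequences (Hammersley, 1972). The average of $\Pr(J\subseteq I)$ over all $J$ is $\mathbb E\binom{|I|}k/\binom nk$, which is at least $\mathbb E\big[((|I|-k)_+/n)^k\big]$. Jensen's inequality gives

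$$\frac{\mathbb E|I|}{n}\le\frac1{|V|}+\frac{1+\ln k}{k}+\frac kn.$$

Taking $k=\lceil\sqrt{n\ln n}\,\rceil$ proves the claim for $n\ge3$. ∎

## B. Lower Bounds for Arbitrary Readouts

### B.1. Proof of Lemma 1

Let $X$ be uniform in $V^T$. Let $Z$ consist of the sketch, the counts of the unpadded windows $\omega_w,\dots,\omega_T$, and the window $\omega_T$. The entropy $H(Z)$ is at most the right side of the lemma.

Fix $j\in\{n,\dots,T\}$, put $a=j-n$, and let $X'=X_{a+1}\cdots X_T$. This word is uniform of length $T-a$, and its $n$-th token is $X_j$. Its unpadded windows are the windows $\omega_s$ of $X$ with $s\ge a+w$. By (2), its state is obtained from $h^\circ$ by removing the terms with $w\le s<a+w$ and adding the terms of the $w-1$ padded windows of $X'$.

All the removed and added windows involve only positions up to $a+w-1<j$. The decay attached to each of them depends only on the counts of later windows, which are determined by $Z$ and $X_{<j}$. So from $(Z,X_{<j})$ we can compute the state of $X'$ within $2^{-p}$, along with its last window and its window counts. The readout then guesses $X_j$ correctly with some probability $\alpha'_j\ge\alpha_{T-a}$.

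By data processing, $I(X_j;Z,X_{<j})\ge\operatorname{kl}(\alpha'_j\,\|\,1/|V|)$. The tokens are independent, so the chain rule gives

$$\sum_{j=n}^T\operatorname{kl}(\alpha_j'\,\|\,1/|V|)\le\sum_{j=n}^TI(X_j;Z\mid X_{<j})\le H(Z).$$

The lemma follows because $\operatorname{kl}(\cdot\,\|\,1/|V|)$ is convex, and increasing on $[1/|V|,1]$. ∎

### B.2. Sketching Laplace Transforms

**Lemma 2.** *Fix a family consisting of $\{0\}$ and $J$ intervals of the form $[\sigma,2\sigma)$ with $\sigma>0$. Let $\Theta$ be a multiset of at most $T$ points of $\mathbb R^k$, each coordinate of which lies in a member of the family. For every integer $m\ge\ell$, there is a description of $O((J+1)^km^{k+1})$ bits that determines*

$$\sum_{\theta\in\Theta}e^{-\langle\gamma,\theta\rangle}$$

*within $|\Theta|2^{-m}$, simultaneously for all $\gamma\in[0,\infty)^k$.*

*Proof.* Assign each point to one of the $(J+1)^k$ product cells containing it, and fix a cell. If its $i$-th side is $[\sigma_i,2\sigma_i)$, put $u_i=1-\theta_i/(2\sigma_i)\in(0,1/2]$. If the side is $\{0\}$, put $\sigma_i=u_i=0$, with $0^0=1$. For independent Poisson variables $Y_i$ of means $2\gamma_i\sigma_i$,

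$$e^{-\langle\gamma,\theta\rangle}=\mathbb E\prod_iu_i^{Y_i}.$$

The sum over the cell is therefore its number of points times $\mathbb E\,\mu(Y)$, where $\mu(y)\in[0,1]$ is the average of $\prod_iu_i^{y_i}$ over those points.

Store the number of points, and store $\mu(y)$ within $2^{-m}$ for all $y\in\{0,\dots,m-1\}^k$. Every other $\mu(y)$ is at most $2^{-m}$ and can be replaced by zero. The stored data do not depend on $\gamma$. ∎

### B.3. Proofs of Theorems 2 and 4(a)

In both proofs take $m=\lceil p+\ell\rceil$. We partition the positions into groups and apply Lemma 2 to each group. Each group enters (2) with a coefficient of modulus at most one, so the total error is at most $T2^{-m}\le2^{-p}$. Let $z_s$ be the count vector of the windows $\omega_{s+1},\dots,\omega_T$.

**Proof of Theorem 2.** By Lemma 1, it suffices to give three sketches.

*First sketch.* Round each coordinate of $h_T\in[-T,T]^{d\times N}$. This takes $O(dNp)$ bits.

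*Second sketch.* For $c\in[0,\infty)^V$, the number $\langle c,z_s\rangle$ is either zero or lies in $[c(v),Tc(v)]$, where $v$ maximizes $c$ among the tokens after $s$. Its possible nonzero values are thus covered by $|V|(\ell+1)$ intervals of the form $[\sigma,2\sigma)$. For each channel $i$ and token $v$, apply Lemma 2 with $k=1$ to $\{\langle\Delta_i,z_s\rangle:x_s=v\}$. This takes $O(|V|^2\ell\,dp^2)$ bits.

For real S4D, all channels share the values $T-s$, which are covered by $\ell+1$ intervals. So $O(|V|\ell p^2)$ bits suffice for the entire layer.

*Third sketch.* The set $\operatorname{span}\{\Delta_i\}\cap[0,\infty)^V$ is a pointed polyhedral cone of dimension at most $r$. Each extreme ray is determined by its support, so there are at most $2^{|V|}$ of them. By Carathéodory's theorem, every vector $\lambda_{ij}\Delta_i$ is a nonnegative combination of $r$ generators $c_1,\dots,c_r$ of extreme rays, with repetitions allowed. For each such tuple and each token $v$, apply Lemma 2 with $k=r$ to

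$$\{(\langle c_1,z_s\rangle,\dots,\langle c_r,z_s\rangle):x_s=v\}.$$

This determines every coordinate of the state and takes $O_{|V|}(\ell^rp^{r+1})$ bits. ∎

**Proof of Theorem 4(a).** The de Bruijn graph has vertex set $V^{w-1}$, and one edge for each window, directed from its prefix to its suffix. It is strongly connected, so its space of circulations has dimension $r_w$.

For $s\ge w$, the vector $z_s$ counts the edges of a walk. Erasing loops writes it as a simple path plus a nonnegative integer circulation. From the circulation, repeatedly subtract the largest possible multiple of a directed cycle in its support. Each step removes an edge that no later cycle uses. The cycles are therefore linearly independent, and there are at most $r_w$ of them. Let $\theta_s\in\{0,\dots,T\}^{r_w}$ list their multiplicities, padded with zeros.

Group the positions $s$ by the window $\omega_s$, the path, and the list of cycles. The number of groups depends only on $V$ and $w$. Within a group, the terms of any coordinate of (2) have the form $\beta e^{-\langle\gamma,\theta_s\rangle}$, with $|\beta|\le1$ and $\gamma\ge0$ independent of $s$.

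Lemma 2 gives a sketch of $O(\ell^{r_w}(p+\ell)^{r_w+1})$ bits. By Lemma 1 this quantity is $\Omega(T)$, which proves the claim. ∎

## C. Constructions

Throughout, $T$ is sufficiently large. We identify the padding symbol with the token $0$, as the embedding in App. C.4 does.

A *coloring* is a map $\phi:V^w\to\{1,\dots,k\}$. A *clock* is a vector $c\in\{1,\dots,T^2\}^k$, which assigns the step size $c_{\phi(\omega)}$ to the window $\omega$. For an input of length $t\le T$, define

$$\theta^c_s=\sum_{s<s'\le t}c_{\phi(\omega_{s'})},\qquad P_{c,\omega}(u)=\sum_{1\le s\le t:\ \omega_s=\omega}u^{\theta^c_s}. \tag{4}$$

The layer will compute values of these polynomials.

### C.1. From Real Decays to Histograms Modulo Primes

**Lemma 3.** *Let $P$ be a sum of at most $T$ monomials $u^\theta$ with integer exponents in $[0,\Lambda]$, where $\Lambda=T^3$. Let $Q\ge2$ and $S$ be integers, put $m=2Q\lceil\ell\rceil$, and suppose $1\le S\le m\le T$. Set $\eta=\Lambda^{-\lceil m/S\rceil-4}$. If $p\ge24m^2\ell/S$, then the values $P(1-j\eta)$ for $j=1,\dots,S$, each known within $2^{-p}$, determine $P\bmod(u^q-1)$ for every prime $q\in(Q,2Q]$.*

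*Proof.* **Step 1: Taylor coefficients.** Write $P(1-y)=\sum_i\mu_iy^i$. The $\mu_i$ are integers with $|\mu_i|\le\Lambda^{i+1}$. Suppose $\mu_0,\dots,\mu_{J-1}$ are known, where $J<m$. Then we know

$$g(j)=\frac{P(1-j\eta)-\sum_{i<J}\mu_i(j\eta)^i}{(j\eta)^J}=\sum_{i\ge0}\mu_{J+i}(j\eta)^i$$

within $2^{-p}\eta^{-m}$. The functional $g\mapsto\sum_{j=1}^S(-1)^{j-1}\binom Sjg(j)$ returns $g(0)$ on polynomials of degree less than $S$. Applied to our approximate values, it returns $\mu_J$ with error at most

$$2^S\cdot2\Lambda^m(S\eta\Lambda)^S+2^{S-p}\eta^{-m}.$$

The first term is at most $4\Lambda^{-2}$. The logarithm of the second is at most $S+18m^2\ell/S-p\le-3$. Rounding therefore gives $\mu_J$ exactly, and by induction we obtain $\mu_0,\dots,\mu_{m-1}$.

**Step 2: Residues.** We now know $P$ modulo $(1-u)^m$ in $\mathbb Z[u]$. In the ring $\mathbb Z[u]/(u^q-1)$, the element $(1-u)^q$ is divisible by $q$, because $(1-u)^q\equiv1-u^q\pmod q$. So $(1-u)^m$ is divisible by $q^{\lceil\ell\rceil}>T$. The coefficients of $P\bmod(u^q-1)$ lie in $[0,T]$ and are known modulo this number. They are therefore known exactly. ∎

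### C.2. Random Inputs Spread Their Addresses

Call a coloring *$(r,A)$-spreading*, with $A\ge1$, if the following holds for every prime $q\ge A$, every $L\ge1$ and every choice of past tokens: the color counts of the next $L$ windows are all divisible by $q$ with probability at most $(1/q+A/\sqrt L)^{r-1}$.

**Lemma 4.** *(a) For $w=1$ and $r\le|V|$, a partition of $V$ into $r$ classes whose sizes differ by at most one is $(r,2r)$-spreading. (b) For $w\ge2$, the coloring that gives each window its own color is $(r_w,A)$-spreading, for some $A$ depending only on $V$ and $w$.*

*Proof.* We first record an estimate. Under a unimodal distribution on the integers, the masses of two residue classes differ by at most the largest atom. Each class modulo $q$ thus has mass at most $1/q$ plus that atom. For $\operatorname{Bin}(F,\rho)$ with $\rho\in[1/3,2/3]$, the largest atom is at most $2/\sqrt{F+1}$, by the standard bound $\sqrt{\pi/(8F\rho(1-\rho))}$. If $F\sim\operatorname{Bin}(L',\tau)$, then $\mathbb E[1/(F+1)]\le1/((L'+1)\tau)$. Hence

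$$\mathbb E_F\max_a\Pr\big(\operatorname{Bin}(F,\rho)\equiv a \bmod q\ \big|\ F\big)\le\frac1q+\frac2{\sqrt{(L'+1)\tau}}. \tag{5}$$

(a) The case $r=1$ is trivial. Otherwise take $r-1$ disjoint stretches of $L'=\lfloor L/(r-1)\rfloor$ positions. Call a position of stretch $i$ *free* if its color is $i$ or $r$, which has probability $\tau\ge1/r$.

Condition on the set of free positions and on the colors of all other positions. The counts of the colors $i<r$ are then independent shifted binomials with $\rho\in[1/3,2/3]$. The numbers of free positions in different stretches are also independent. Multiplying the bounds (5), and using $(L'+1)\tau\ge L/r^2$, proves (a).

(b) Write $r=r_w$ and $o=0^{w-1}$. Directed cycles span the circulations of a strongly connected graph, and each cycle is a difference of two closed walks at $o$. So there are closed walks $W_1,\dots,W_r$ at $o$ with linearly independent edge counts, where $W_r$ is the self-loop. Pad them with self-loops to a common length $L_0$, which preserves independence. The vectors $e_i=\operatorname{count}(W_i)-\operatorname{count}(W_r)$ for $i<r$ are independent over $\mathbb Q$, and hence modulo every sufficiently large prime.

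Identify each walk with the $L_0$ tokens that spell it. Take $r-1$ disjoint stretches, each made of $L'=\lfloor L/((r-1)(L_0+w-1))\rfloor$ blocks of length $L_0+w-1$. Call a block of stretch $i$ *free* if it equals $0^{w-1}W_i$ or $0^{w-1}W_r$. This has a constant probability $\tau>0$. Both options begin and end with $0^{w-1}$, so exchanging them changes the window counts by exactly $e_i$.

Condition on the set of free blocks and on all other tokens. The count vector is then a constant plus $\sum_i\xi_ie_i$, where the $\xi_i$ are independent binomials with $\rho=1/2$. Divisibility by $q$ forces each $\xi_i$ into a single residue class. Multiplying the bounds (5) proves (b). ∎

### C.3. Decoding from the Histograms

**Proposition 1.** *Let $|V|\le T$. Let $\phi$ be an $(r,A)$-spreading coloring with $k$ colors, where $r\le k\le\ell$ and $A\le2\ell$. Let the integers $Q,R$ satisfy*

$$T^{1/(r+1)}\ell^7\le Q\le T/2,\qquad RQ^2\ge T\ell^{14}.$$

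*Then there are $R$ clocks and a polynomial-time decoder with the following property. For each $t\le T$, given $P_{c,\omega}\bmod(u^q-1)$ for all these clocks, all windows and all primes $q\in(Q,2Q]$, the decoder returns $x_1,\dots,x_t$ with probability at least $1-1/T$.*

*Proof.* Let $\Pi$ be the number of primes in $(Q,2Q]$. Chebyshev's estimate gives $\Pi=\Omega(Q/\ell)$. All implied constants below are absolute.

**Step 1: Choosing the clocks.** For $y\in\mathbb Z_{\ge0}^k$ with $\|y\|_1\le T$, define

$$K(y)=\frac1{R\,\Pi}\sum_c\sum_q\Big(\mathbf 1\big[q\mid\langle c,y\rangle\big]-\frac1q\Big).$$

Then $K(0)\ge3/4$. For $y\ne0$, let $z(y)\le\ell$ be the number of our primes that divide every coordinate of $y$.

Draw the clocks independently and uniformly, and fix $y\neq0$. Since $1\le\langle c,y\rangle\le T^3$, at most $3\ell$ primes divide $\langle c,y\rangle$. So the inner sum lies in an interval of length $3\ell$. If $y\not\equiv0\pmod q$, then $\Pr(q\mid\langle c,y\rangle)$ is within $T^{-2}$ of $1/q$. The mean of the inner sum is thus at most $z(y)+\Pi T^{-2}$ in absolute value.

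By Hoeffding's inequality, the average over the clocks deviates from this mean by more than $4\ell^2/\sqrt R$ with probability at most $2e^{-32\ell^2/9}$. There are at most $(T+1)^k\le e^{2\ell^2}$ vectors $y$. We can therefore fix clocks such that

$$|K(y)|\le\frac{z(y)}\Pi+\frac1{T^2}+\frac{4\ell^2}{\Pi\sqrt R}\qquad\text{for all }y\ne0. \tag{6}$$

From now on, only the input is random.

**Step 2: Few addresses coincide.** For $1\le n\le s\le t$, let $y_{n,s}$ be the color counts of $\omega_n,\dots,\omega_{s-1}$. Call $s>n$ a *return* for $(n,q)$ if $y_{n,s}\equiv0\pmod q$. A return requires $s-n=jq$ for some integer $j$. Whatever the past, the expected number of returns is at most

$$\sum_{1\le j\le T/q}\min\Big\{1,\Big(\frac1q+\frac A{\sqrt{jq}}\Big)^{r-1}\Big\}\le T\Big(\frac2Q\Big)^r+4A^2=:G.$$

This is immediate for $r=1$. For $r\ge2$, the terms with $j\ge A^2q$ are at most $(2/q)^{r-1}$. The remaining terms are at most $2A/\sqrt{jq}$, and these sum to at most $4A^2$.

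The counts restart from zero modulo $q$ at each return. Applying Markov's inequality repeatedly, there are at least $i\lceil2G\rceil$ returns with probability at most $2^{-i}$. Take $i=\lceil4\ell\rceil$. With probability at least $1-T^{-2}$, every pair $(n,q)$ then has $O(\ell G)$ returns.

On this event, $\sum_{s>n}z(y_{n,s})^2\le\ell\sum_{s>n}z(y_{n,s})=O(\ell^2G\,\Pi)$. Our assumptions give $G/Q\le2^r\ell^{-7(r+1)}+16\ell^{-5}=O(\ell^{-5})$. Hence, by (6), for every $n$,

$$\sum_{s>n}K(y_{n,s})^2=O\Big(\frac{\ell^3G}{Q}+\frac1{T^3}+\frac{T\ell^6}{RQ^2}\Big)\le\frac{C_1}{\ell^2}, \tag{7}$$

for an absolute constant $C_1$.

**Step 3: A score that identifies $x_n$.** Define

$$\operatorname{score}_n(v)=\sum_{s=n}^t\mathbf 1[x_s=v]\,K(y_{n,s})=\mathbf 1[x_n=v]\,K(0)+M_{n,v}+\frac1{|V|}\sum_{s>n}K(y_{n,s}),$$

where $M_{n,v}=\sum_{s>n}\big(\mathbf 1[x_s=v]-1/|V|\big)K(y_{n,s})$. The last term of the score does not depend on $v$.

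The vector $y_{n,s}$ depends only on tokens before $s$, so $M_{n,v}$ is a sum of martingale differences. By Hoeffding's lemma, for every real $\gamma$,

$$\mathbb E\exp\Big(\gamma M_{n,v}-\frac{\gamma^2}8\sum_{s>n}K(y_{n,s})^2\Big)\le1.$$

Taking $\gamma=\pm\ell^2/C_1$, the probability that (7) holds and $|M_{n,v}|\ge1/4$ is at most $2e^{-\ell^2/(8C_1)}$. There are at most $T^2$ pairs $(n,v)$. So with probability at least $1-1/T$, all of them have $|M_{n,v}|<1/4$. Since $K(0)\ge3/4$, the token $x_n$ is then the unique maximizer of $\operatorname{score}_n$, for every $n$.

**Step 4: Computing the score.** The coefficient of $u^a$ in $P_{c,\omega}\bmod(u^q-1)$ counts the positions with $\omega_s=\omega$ and $\theta_s^c\equiv a\pmod q$. Summing over $a$ gives the window counts, and hence $t$ and $\theta_0^c$.

Suppose $x_1,\dots,x_{n-1}$ have been decoded. Then $\theta^c_0,\dots,\theta^c_{n-1}$ are known, and we remove the positions $s<n$ from the histograms. For $s\ge n$,

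$$\langle c,y_{n,s}\rangle=\theta^c_{n-1}-\theta^c_s-c_{\phi(\omega_s)}.$$

So the number of remaining positions with $\omega_s=\omega$ and $q\mid\langle c,y_{n,s}\rangle$ is a single histogram entry. These entries and the remaining window counts give $\operatorname{score}_n$. Decoding $n=1,\dots,t$ in order completes the proof. ∎

### C.4. Proofs of Theorems 3 and 4(b)

**Proof of Theorem 3.**

**Step 1: Parameters.** Use the coloring of Lemma 4(a), and set

$$Q_0=\lceil\sqrt T\ell^7\rceil,\qquad Q=\min\{Q_0,\lfloor p/\ell^3\rfloor\},\qquad R=\lceil Q_0^2/Q^2\rceil,\qquad m=2Q\lceil\ell\rceil.$$

Then $Q\ge T^{1/(r+1)}\ell^7$, $T\ell^{14}\le RQ^2\le4T\ell^{14}$ and $m\le4Q\ell\le T$. Take the $R$ clocks given by Proposition 1.

Let $d'=\lfloor d/|V|\rfloor\ge d/(2|V|)$. We claim that $R\le d'$. If $Q=Q_0$, then $R=1$. Otherwise $Q\ge p/(2\ell^3)$, and

$$R\le\frac{16T\ell^{20}}{p^2}\le\frac{16d}{|V|\ell}\le d'.$$

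Give $\lfloor d'/R\rfloor$ channels to each pair $(c,v)$ of a clock and a token, and use $S=\min\{m,N\lfloor d'/R\rfloor\}$ of their coordinates. We check the precision condition of Lemma 3. If $S=m$, then $24m^2\ell/S\le96Q\ell^2\le p$. Otherwise $S\ge dN/(4|V|R)$, and

$$\frac{24m^2\ell}S=O\Big(\frac{|V|T\ell^{17}}{dN}\Big)\le p.$$

**Step 2: Weights.**

- **Embedding.** A channel belonging to $(c,v)$ holds $\mathbf 1[x_t=v]/c_{\phi(v)}$, and unused channels hold zero. The token embeddings are nonzero and have disjoint supports. A linear map can therefore send them to any prescribed vectors.
- **SSM.** Choose the linear maps in (3) so that $B\equiv\mathbf 1$ and each channel of $(c,v)$ has step size $c_{\phi(x_t)}$. Unused channels copy the first clock. The step-size rank is at most $r$, and the write in a channel of $(c,v)$ is $\mathbf 1[x_t=v]$. Give the $S$ selected coordinates the rates $-\ln(1-j\eta)$, with $\eta$ as in Lemma 3. By (2) and (4), they hold $P_{c,v}(1-j\eta)$ for $j=1,\dots,S$.
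- **Output.** Apply Lemma 3 and then Proposition 1. Both use polynomially many operations on rational numbers of polynomial length.

For $r=1$ the step sizes are constant. They can be absorbed into the rates and the embedding, which gives a real S4D layer. ∎

**Proof of Theorem 4(b).** Use the coloring of Lemma 4(b), and set

$$Q=\lceil T^{1/(r_w+1)}\ell^7\rceil,\qquad R=\lceil T\ell^{14}/Q^2\rceil,\qquad S=m=2Q\lceil\ell\rceil.$$

Since $V$ and $w$ are fixed, Proposition 1 applies for large $T$. Use one channel, with $N=1$, for each triple $(c,a,j)$, where $c$ is one of its clocks, $0\le a<|V|^w$ and $1\le j\le m$. Then $dp=R|V|^wmp=O(T\ell^{19})$.

- **Embedding.** Every channel holds the number $x_t$. Zero padding then coincides with the token $0$.
- **Convolution.** Let $[\omega]$ be the integer with base-$|V|$ digits $\omega$, which is a linear function of the window. Put $\delta=|V|^{-w}T^{-2}$. Channel $(c,a,j)$ outputs $\delta\operatorname{ReLU}([\omega_t]+1-a)$. The matrix $U_{a,\omega}=\operatorname{ReLU}([\omega]+1-a)$ is triangular with unit diagonal, so the outputs for different windows are linearly independent.
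- **SSM.** Choose the linear maps so that $B\equiv1$ and channel $(c,a,j)$ has step size $c_{\phi(\omega_t)}$. Give it the rate $-\ln(1-j\eta)$. Its writes lie in $[0,1]$, and its state is
$$\delta\sum_\omega U_{a,\omega}\,c_{\phi(\omega)}\,P_{c,\omega}(1-j\eta).$$
- **Output.** Inverting $U$ gives every $P_{c,\omega}(1-j\eta)$ within $O(T^2)\,2^{-p}\le2^{-(p-3\ell)}$. Since $p-3\ell\ge24m\ell$, Lemma 3 and Proposition 1 recover the input. ∎
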